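# A SHORT PROOF OF THE DYER–FRIEZE BOUND FOR THE RANDOM MULTIDIMENSIONAL KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

We consider the zero-one knapsack problem with $n$ variables and a fixed number of constraints, where the profits and weights are independent and uniform on $[0,1]$ and the capacities are at least a fixed positive multiple of $n$. Dyer and Frieze showed that the gap between this problem and its linear relaxation has expectation $O(\log^2 n/n)$, and gave a geometric tail bound. We give a short, elementary proof of both statements. It shows that the gap is $O(\log^2 n/n)$ except with probability $n^{-\lambda}$, for any fixed $\lambda$. Their theorem on exact solvability follows quickly.

## 1. Introduction

The subject of this note is the integer program IP:

$$\text{(1.1)}\qquad \text{Maximise } \sum_{j=1}^n p_jx_j \quad\text{subject to}\quad \sum_{j=1}^n x_jW_j\le \mathbf b,\qquad \mathbf x\in\{0,1\}^n .$$

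Item $j$ has profit $p_j$ and weight vector $W_j=(w_{1j},\dots,w_{mj})$, and vectors are compared coordinatewise. We fix $m\ge1$ and $0<\beta\le1$, and assume throughout that $n\ge2$ and

(1.2) the $p_j$ and $w_{ij}$ are independent and uniform on $[0,1]$,

(1.3) the capacities are given numbers $b_i\ge\beta n$, $i=1,\dots,m$.

Let LP be the relaxation in which $\mathbf x\in[0,1]^n$, and write $v_{\rm IP}$, $v_{\rm LP}$ for the two optimal values.

Lueker [10] proved that $E(v_{\rm LP}-v_{\rm IP})=O(\log^2n/n)$ when $m=1$. Dyer and Frieze [8] proved this for every fixed $m$, with $b_i=\beta_in$ and $0<\beta_i<1/2$. Their model is the special case of ours with $\beta=\min_i\beta_i$, and their main theorem consists of (1.5) and (1.6) below.

**THEOREM 1.1.** *Assume* (1.2) *and* (1.3). *There is a constant $a=a(m,\beta)$ such that for all $n\ge2$ and all real $\lambda\ge1$,*

$$\text{(1.4)}\qquad \Pr\left(v_{\rm LP}-v_{\rm IP}\ge a\lambda^2\log^2n/n\right)\le n^{-\lambda}.$$

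*In particular there are $a_1,a_2>0$ and $0<a_3<1$, depending only on $m$ and $\beta$, such that*

$$\text{(1.5)}\qquad E(v_{\rm LP}-v_{\rm IP})\le a_1\log^2n/n,$$

$$\text{(1.6)}\qquad \Pr\left(v_{\rm LP}-v_{\rm IP}\ge ta_2\log^2n/n\right)\le(1-a_3)^t$$

*for all positive integers $t\le-3\log n/\log(1-a_3)$.*

The proof in [8] rounds down a solution of LP, taken with perturbed capacities, and fills the slack with $O(\log n)$ items of small reduced cost. It has to determine the distribution of these items given the optimal basis, and to bound the dual variables from below. It then solves a subset sum problem by a long second moment calculation resting on a local limit theorem.

Later proofs follow the same plan. Borst, Dadush, Huiberts and Tiwari [2] refine the second moment calculation to treat Gaussian data. Borst, Dadush and Mikulincer [3] replace it by Fourier analysis, and obtain polynomially small failure probabilities for logconcave and discrete models. Dey, Molinaro and Xu [7] extend [8] to two-stage programs.

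We keep from [8] the idea of repairing a rounded solution with cheap items whose weights lie in a small cube. The simplification comes from three changes.

(i) We take a union bound over a grid of dual vectors, and never condition on the solution of LP. We can therefore remove items as well as add them, a possibility raised in [2], and the capacities need no perturbation.

(ii) If the dual variables are very small, rounding down is already good enough. So we need no lower bound on them, and no assumption that $\beta_i<1/2$.

(iii) The subset sum problem is settled by showing that a single quantity, the ratio of uncovered to covered volume, decreases geometrically in expectation.

The method in (iii) of following the covered volume is due to Lueker [11], in one dimension. He applied a martingale inequality after a nonlinear change of variable, similar in spirit to ours. Da Cunha et al. [5] gave a more elementary analysis in two phases, and the two volume estimates (3.2) below have their counterparts there. Becchetti et al. [1] remark that the method loses a factor exponential in the dimension, which is harmless when $m$ is fixed. Using the ratio lets us treat both phases in one line. Apart from standard facts on linear programming, the only outside result we use is Markov's inequality.

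For completeness we also deduce two consequences that go back to Goldberg and Marchetti-Spaccamela [9] for $m=1$ and to [8] in general.

**THEOREM 1.2.** *Assume* (1.2) *and* (1.3). *There is an algorithm which runs in time $O(n^{d})$ on a real RAM, where $d=d(m,\beta)$, and solves IP exactly with probability at least $1-2n^{-3}$.*

This contains Theorem 1.2 of [8], since for a given $\epsilon>0$ the finitely many sizes with $2n^{-3}>\epsilon$ can be handled by exhaustive search.

**THEOREM 1.3.** *Assume* (1.2) *and* (1.3). *There is $d_0=d_0(m,\beta)$ such that, with probability at least $1-2n^{-3}$, every optimal solution of IP differs from every optimal solution of LP in at most $d_0\log_2n$ coordinates.*

The corresponding statement in [8] is a tail bound that starts at an explicit multiple of $\log n$ depending on $m$ alone. We do not recover that threshold. As in [8], our constants grow rapidly with $m$; we do not match the polynomial dependence that [2] and [3] obtain in their models.

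## 2. Preliminaries

We collect here what we need from linear programming (see, for example, Chvátal [4]). For $\mathbf u\in R^m$ write $\|\mathbf u\|=\sum_i|u_i|$, and let

$$r_j(\mathbf u)=p_j-\mathbf u\cdot W_j$$

be the *reduced cost* of item $j$. The dual of LP is to minimise

$$D(\mathbf u)=\mathbf u\cdot\mathbf b+\sum_{j=1}^n\max(0,r_j(\mathbf u))$$

over $\mathbf u\ge0$. Let $\mathbf u^*$ be any minimiser, so that $D(\mathbf u^*)=v_{\rm LP}$. By complementary slackness, every optimal solution $\mathbf x^*$ of LP satisfies

$$\text{(2.1)}\qquad x_j^*=1\ \text{ if } r_j(\mathbf u^*)>0,\qquad x_j^*=0\ \text{ if } r_j(\mathbf u^*)<0.$$

We take $\mathbf x^*$ to be a vertex, so that at most $m$ of its coordinates are fractional. Rounding it down shows that $v_{\rm LP}-v_{\rm IP}\le m$ always, and releases the capacity

$$\text{(2.2)}\qquad \mathbf z^*=\sum_{j=1}^n\left(x_j^*-\lfloor x_j^*\rfloor\right)W_j\in[0,m]^m.$$

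Since $\beta n\|\mathbf u^*\|\le D(\mathbf u^*)=v_{\rm LP}\le n$, we have $\|\mathbf u^*\|\le1/\beta$. Let $\Gamma$ be the set of vectors $\mathbf u\ge0$ with $\|\mathbf u\|\le1/\beta$ whose coordinates are multiples of $1/n$. This set is not random, and

$$\text{(2.3)}\qquad |\Gamma|\le(1+n/\beta)^m\le(2n/\beta)^m.$$

Rounding each coordinate of $\mathbf u^*$ down to a multiple of $1/n$ gives a point $\hat{\mathbf u}\in\Gamma$ with

$$\text{(2.4)}\qquad \|\mathbf u^*-\hat{\mathbf u}\|\le m/n,\qquad |r_j(\mathbf u^*)-r_j(\hat{\mathbf u})|\le m/n\quad\text{for all } j.$$

## 3. Proof of Theorem 1.1

Let $k$ be a positive integer, which will eventually be of order $\log n$, and put

$$\text{(3.1a)}\qquad s=\beta/8,\qquad h=\lceil2m/s\rceil,\qquad \gamma=4^{-m},$$

$$\text{(3.1b)}\qquad B=[2s,4s]^m,\qquad \delta=\frac{2hk}{(2s)^mn}.$$

Note that $B\subseteq[0,1]^m$ and $\delta\ge m/n$. We begin with the lemma on subset sums.

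**LEMMA 3.1.** *Let $Y_1,\dots,Y_k$ be independent random vectors in $R^m$, each with density at least $\gamma$ on $[-1,1]^m$, and let $0<\epsilon\le1/2$. With probability at least $1-\epsilon^{-2m}e^{-\gamma k/2}$, for every $\mathbf y\in[0,1/2]^m$ there is $I\subseteq\{1,\dots,k\}$ such that*

$$\mathbf y-\sum_{l\in I}Y_l\in[0,2\epsilon]^m.$$

PROOF. Let $Q=[-1/2,1/2]^m$, and define subsets of $Q$ by

$$A_0=[0,\epsilon]^m,\qquad A_{l+1}=A_l\cup\big((A_l+Y_{l+1})\cap Q\big).$$

Every point of $A_k$ is a point of $A_0$ plus a subset sum of the $Y_l$. Let $V_l$ be the volume of $A_l$, and let $E_l$ denote expectation given $Y_1,\dots,Y_l$.

A point $\mathbf q\in Q\setminus A_l$ enters $A_{l+1}$ when $Y_{l+1}\in\mathbf q-A_l$. This set has volume $V_l$ and lies in $[-1,1]^m$, so the event has conditional probability at least $\gamma V_l$. Integrating over $\mathbf q$ gives the first of the inequalities

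$$\text{(3.2)}\qquad E_l(V_{l+1}-V_l)\ge\gamma V_l(1-V_l),\qquad V_{l+1}\le2V_l,$$

and the second is clear from the definition of $A_{l+1}$. Now put $\Phi_l=(1-V_l)/V_l$. By (3.2),

$$E_l(\Phi_l-\Phi_{l+1})=E_l\left(\frac{V_{l+1}-V_l}{V_lV_{l+1}}\right)\ge\frac{\gamma V_l(1-V_l)}{2V_l^2}=\frac\gamma2\,\Phi_l .$$

Hence

$$E(1-V_k)\le E(\Phi_k)\le(1-\gamma/2)^k\,\Phi_0\le\epsilon^{-m}e^{-\gamma k/2}.$$

By Markov's inequality, $1-V_k<\epsilon^m$ with the stated probability. In that case, for every $\mathbf y\in[0,1/2]^m$, the cube $\mathbf y-A_0$ must meet $A_k$, because it lies in $Q$ and has volume $\epsilon^m$. Thus $\mathbf y-\sum_{l\in I}Y_l\in A_0+A_0$ for some $I$. ∎

Our plan is to round $\mathbf x^*$ down and then use up almost all of $\mathbf z^*$ by exchanging packed items for unpacked ones. The next lemma gives the cost of doing so.

**LEMMA 3.2.** *Let $T_0$, $T_1$ be sets of items, with $r_j(\mathbf u^*)<0$ on $T_0$ and $r_j(\mathbf u^*)>0$ on $T_1$. If*

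$$\boldsymbol\sigma=\mathbf z^*-\sum_{j\in T_0}W_j+\sum_{j\in T_1}W_j\ \ge\ 0,$$

*then*

$$v_{\rm LP}-v_{\rm IP}\le\mathbf u^*\cdot\boldsymbol\sigma+\sum_{j\in T_0\cup T_1}|r_j(\mathbf u^*)|.$$

PROOF. By (2.1), $x_j^*=0$ on $T_0$ and $x_j^*=1$ on $T_1$. Let $x_j=1-x_j^*$ on $T_0\cup T_1$, and $x_j=\lfloor x_j^*\rfloor$ elsewhere. Then $\sum_j(x_j^*-x_j)W_j=\boldsymbol\sigma\ge0$, so $\mathbf x$ is feasible for IP. Moreover

$$\sum_jp_j(x_j^*-x_j)=\mathbf u^*\cdot\boldsymbol\sigma+\sum_jr_j(\mathbf u^*)(x_j^*-x_j).$$

Fractional coordinates have zero reduced cost by (2.1), so the last sum equals $\sum_{j\in T_0\cup T_1}|r_j(\mathbf u^*)|$. ∎

For $\mathbf u\in\Gamma$ the candidates for exchange will be

$$J_0(\mathbf u)=\{j: W_j\in B,\ -2\delta\le r_j(\mathbf u)<-\delta\},$$

$$J_1(\mathbf u)=\{j: W_j\in B,\ \delta<r_j(\mathbf u)\le2\delta\}.$$

Call $\mathbf u$ *good* if for every $\mathbf z\in[0,m]^m$ there are $T_0\subseteq J_0(\mathbf u)$ and $T_1\subseteq J_1(\mathbf u)$, each of size at most $hk$, such that

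$$\text{(3.3)}\qquad \mathbf z-\sum_{j\in T_0}W_j+\sum_{j\in T_1}W_j\in[0,2hs/n]^m.$$

**LEMMA 3.3.** *A fixed $\mathbf u\in\Gamma$ with $\|\mathbf u\|\ge\delta/s$ is good with probability at least $1-(h+2)n^{2m}e^{-\gamma k/2}$.*

PROOF. For $\mathbf w\in B$ we have

$$2\delta\le2s\|\mathbf u\|\le\mathbf u\cdot\mathbf w\le4s\|\mathbf u\|\le1/2,$$

so $[\mathbf u\cdot\mathbf w-2\delta,\ \mathbf u\cdot\mathbf w+2\delta]\subseteq[0,1]$. Given $W_j=\mathbf w$, each of the events $j\in J_0$ and $j\in J_1$ therefore has probability exactly $\delta$ if $\mathbf w\in B$, and $0$ otherwise. As the items are independent, it follows that

(a) $|J_0|$ and $|J_1|$ are binomial with mean $n\delta(2s)^m=2hk$;

(b) given the sets $J_0$ and $J_1$, the vectors $W_j$, $j\in J_0\cup J_1$, are independent and uniform on $B$.

By (a) and Markov's inequality, for $i=0,1$,

$$\Pr(|J_i|<hk)\le2^{hk}E\big(2^{-|J_i|}\big)\le(2/e)^{hk}\le e^{-\gamma k/2}.$$

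Condition on $J_0$ and $J_1$, and suppose that both have at least $hk$ members. Match the first $hk$ members of $J_0$ with the first $hk$ members of $J_1$, and associate with each pair $(j,j')$ the vector $(W_j-W_{j'})/s$. By (b) these vectors are independent, and their coordinates are independent with density $(2-|y|)/4$ on $[-2,2]$. So each vector has density at least $\gamma$ on $[-1,1]^m$.

Divide the pairs into $h$ batches of $k$. Except with probability at most $hn^{2m}e^{-\gamma k/2}$, the conclusion of Lemma 3.1 with $\epsilon=1/n$ holds for every batch. Given $\mathbf z\in[0,m]^m$, apply that conclusion in each batch to $\mathbf y=\mathbf z/(hs)\in[0,1/2]^m$. Adding the $h$ relations and multiplying by $s$ gives (3.3). ∎

We can now prove the theorem. Suppose that every $\mathbf u\in\Gamma$ with $\|\mathbf u\|\ge\delta/s$ is good. By (2.3) and Lemma 3.3, this fails with probability at most

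$$\text{(3.4)}\qquad (h+2)(2/\beta)^mn^{3m}e^{-\gamma k/2}\le n^ce^{-\gamma k/2},$$

where $c=3m+\log_2\big((h+2)(2/\beta)^m\big)$.

*Case* 1: $\|\hat{\mathbf u}\|<\delta/s$. Then $\|\mathbf u^*\|\le2\delta/s$ by (2.4). Lemma 3.2 with $T_0=T_1=\emptyset$ gives

$$v_{\rm LP}-v_{\rm IP}\le\mathbf u^*\cdot\mathbf z^*\le2m\delta/s\le h\delta.$$

*Case* 2: $\|\hat{\mathbf u}\|\ge\delta/s$. Then $\hat{\mathbf u}$ is good, and we choose $T_0$, $T_1$ as in (3.3) for $\mathbf z=\mathbf z^*$. By (2.4) and $\delta\ge m/n$, we have $-3\delta\le r_j(\mathbf u^*)<0$ on $T_0$ and $0<r_j(\mathbf u^*)\le3\delta$ on $T_1$. Lemma 3.2 gives

$$v_{\rm LP}-v_{\rm IP}\le\frac1\beta\cdot\frac{2hs}n+2hk\cdot3\delta=\frac h{4n}+6hk\delta.$$

In both cases

$$\text{(3.5)}\qquad v_{\rm LP}-v_{\rm IP}<7hk\delta=14h^2(4/\beta)^m\,k^2/n.$$

Take $k=\lceil2(c+\lambda)\gamma^{-1}\log n\rceil$, so that (3.4) is at most $n^{-\lambda}$. Since $k\le4(c+1)\gamma^{-1}\lambda\log n$, (3.5) proves (1.4) with $a=224h^2(c+1)^2(64/\beta)^m$.

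Finally put $\lambda=3$ and $a_2=9a$. For any $a_3\in(0,1)$ we have $(1-a_3)^t\ge n^{-3}$ throughout the stated range of $t$, so (1.6) holds. Since the gap never exceeds $m$, its expectation is at most $a_2\log^2n/n+mn^{-3}$. This gives (1.5) with $a_1=a_2+m$. ∎

The exceptional event in this proof does not involve $\mathbf b$. Thus, with probability at least $1-n^{-\lambda}$, the gap is less than $a\lambda^2\log^2n/n$ for all capacities satisfying (1.3) simultaneously.

## 4. Proof of Theorems 1.2 and 1.3

The algorithm is essentially the enumeration of [8] and [9]. We bound its length by the counting argument of [2], which builds on Dey, Dubey and Molinaro [6]. Let $g=a_2\log^2n/n$ and

$$\mathcal T=\Big\{T\subseteq\{1,\dots,n\}:\ \sum_{j\in T}|r_j(\mathbf u^*)|\le g\Big\}.$$

This family is closed under taking subsets. Put $\bar x_j=1$ if $r_j(\mathbf u^*)>0$ and $\bar x_j=0$ otherwise. The constant $d_0$ is chosen below.

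*Algorithm.*

(1) Find $\mathbf u^*$ by evaluating $D$ at every nonnegative point determined by $m$ linearly independent equations of the form $u_i=0$ or $r_j(\mathbf u)=0$.

(2) List the members of $\mathcal T$ by depth-first search, adding indices in increasing order. Stop if the list would grow beyond $n^{d_0}$ sets.

(3) For each listed $T$, complement $\bar{\mathbf x}$ on $T$. Output the most profitable feasible vector so obtained, or $\mathbf 0$ if there is none.

Step 1 finds a minimiser because $D$ is nonnegative on the orthant and is affine on each of the cells into which these hyperplanes cut it. The total time is $O(n^{m+1}+n^{d_0+1})$.

Let $\mathbf x$ be optimal for IP, and let $T(\mathbf x)=\{j:x_j\ne\bar x_j\}$. From $v_{\rm LP}=D(\mathbf u^*)$ we obtain

$$v_{\rm LP}-v_{\rm IP}=\mathbf u^*\cdot\Big(\mathbf b-\sum_jx_jW_j\Big)+\sum_{j\in T(\mathbf x)}|r_j(\mathbf u^*)|.$$

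The first term on the right is nonnegative. So by (1.4) with $\lambda=3$, except with probability $n^{-3}$,

$$\text{(4.1)}\qquad T(\mathbf x)\in\mathcal T\quad\text{for every optimal solution }\mathbf x\text{ of IP}.$$

Next let $\theta=n/\log n$, so that $e^{\theta g}=n^{a_2}$ and $\theta m/n\le2m$. Every $T\in\mathcal T$ satisfies $n^{a_2}\prod_{j\in T}e^{-\theta|r_j(\mathbf u^*)|}\ge1$. Summing over $T$ and using (2.4),

$$|\mathcal T|\le n^{a_2}\prod_{j=1}^n\left(1+e^{-\theta|r_j(\mathbf u^*)|}\right)\le n^{a_2}\sum_{\mathbf u\in\Gamma}\ \prod_{j=1}^n\left(1+e^{2m}e^{-\theta|r_j(\mathbf u)|}\right).$$

For fixed $\mathbf u$ the $r_j(\mathbf u)$ are independent with density at most $1$, so $E(e^{-\theta|r_j(\mathbf u)|})\le2/\theta$. The right-hand side therefore has expectation at most

$$n^{a_2}(2n/\beta)^m\left(1+2e^{2m}/\theta\right)^n\le(2/\beta)^m\,n^{a_2+m+2e^{2m}}.$$

By Markov's inequality there is $d_0=d_0(m,\beta)$ such that, except with probability $n^{-3}$,

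$$\text{(4.2)}\qquad |\mathcal T|\le n^{d_0}.$$

When (4.1) and (4.2) both hold, the algorithm lists all of $\mathcal T$ and finds an optimal solution. This proves Theorem 1.2. ∎

For Theorem 1.3, assume (4.1) and (4.2), let $\mathbf x$ be optimal for IP, and put $N=\{j:r_j(\mathbf u^*)=0\}$. By (2.1), every optimal solution of LP agrees with $\mathbf x$ outside $T=T(\mathbf x)\cup N$. The set $T$ belongs to $\mathcal T$, and hence so do all its subsets. Therefore $2^{|T|}\le n^{d_0}$. ∎
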